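\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Convergence and Compact Support for Kernel Density Predictive Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
When a kernel density estimate is used repeatedly to generate the next observation, the predictive distributions converge weakly almost surely, and under a moment condition their limit has compact support. We give a short proof of this theorem of T.~Hilbert, and of the companion convergence theorem for recursive kernel estimates, under the original hypotheses. The predictive distributions are written as conditional laws of one convergent sequence of random vectors, so that their convergence follows from L\'evy's upward theorem. Compact support follows from the finiteness of a single expectation.
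\end{abstract}

\section{Introduction}\label{sec-intro}

In Bayesian predictive inference, a model for a sequence $X_{1:\infty}$ is given through its predictive measures $P_n(B) = \bP(X_{n+1} \in B \mid X_{1:n})$. The object of inference is the almost sure weak limit $P$ of these measures, whose law given the data serves as a posterior \citep{fong2023, fortini2025}. The first question about a predictive rule is therefore whether this limit exists. It does for conditionally identically distributed sequences \citep{berti2004} and for sequences that are close enough to them in total variation \citep{battiston2025}.

Given a probability measure $K$ on $\R^d$ and bandwidths $h_n > 0$, the kernel density estimator (KDE) defines the rule
\begin{align}\label{eq-kernel}
    P_n(B) = \frac{1}{n}\sum_{i = 1}^n K\bigg(\frac{B - X_i}{h_n}\bigg), \qquad X_1 = 0.
\end{align}
\citet{hilbert2026} proved that $P$ exists when $K$ has a first moment and $h_n$ decays polynomially, and that $P$ has compact support under a further moment condition. The same paper proves convergence for the recursive estimator of \citet{wolverton1969}. Its convergence proofs use one martingale for tightness and a family of martingales, normalized by infinite products, for the characteristic functions. Its proof of compact support divides time into dyadic blocks and controls each block by a P\'olya urn tail estimate and a bound on the largest increment.

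\citet{hilbertetal2026} shortened the convergence proof for $d = 1$. They combine the almost supermartingale theorem of \citet{robbins1971}, a convergence criterion for random measures due to \citet{berti2006}, and a reduction of that criterion to smooth test functions. They use characteristic functions for general $d$ and keep the dyadic urn argument for compact support.

Here we prove each assertion by showing that one explicit series has finite expectation. For convergence, we follow a uniformly distributed marked observation that moves so rarely that the total distance it travels has finite mean. The conditional law of its limit is $P$. Since this is a probability measure by construction, no tightness argument or existence criterion is needed. For compact support, we sum a power of the increments with weights that grow exponentially in the generation. The sum is finite, so the increments decay geometrically along all lines of descent at once.

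Both ideas have precedents in work on random trees. The marked point coupling is a discrete form of the one in \citet[Section~1]{curien2017} and \citet[Section~3]{senizergues2019}. The latter paper, which also uses urn martingales, identifies a limiting measure as the conditional law of the limiting mark. \citet[Section~4.1]{senizergues2022} derives compactness of glued metric spaces from logarithmic tree height and polynomially decaying sizes, and \citet[Section~2.1]{hilbertetal2026} give the same mechanism as the intuition for their proof. Our contribution is to turn these ideas into a short, self-contained proof for the kernel processes.

\section{Kernel Density Process}\label{sec-main}

Write $[n] = \{1, \ldots, n\}$. Let $Y_n \sim K$ and $M_n \sim \mathrm{Unif}([n])$, $n \geq 1$, be mutually independent. Starting from $X_1 = \tilde{X}_1 = 0$, define the KDE process and the recursive process by
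\begin{align}\label{eq-process}
    X_{n+1} = X_{M_n} + h_n Y_n, \qquad \tilde{X}_{n+1} = \tilde{X}_{M_n} + h_{M_n} Y_n.
\end{align}
The predictive measures of the first are \eqref{eq-kernel}, and those of the second are
\begin{align}\label{eq-recursive}
    \tilde{P}_n(B) = \frac{1}{n}\sum_{i = 1}^n K\bigg(\frac{B - \tilde{X}_i}{h_i}\bigg).
\end{align}
The results to be proved are Theorems~1 and~2 of \citet{hilbert2026}.

\begin{theorem}[KDE process]\label{thm-kde}
    Let $C, \delta > 0$, and assume that $0 < h_n \leq Cn^{-\delta}$ and $\E\|Y_1\| < \infty$. Then, almost surely, $P_n$ converges weakly to a random probability measure $P$ on $\R^d$. If also $\E\|Y_1\|^{1/c} < \infty$ for some $c \in (0, \delta)$, then almost surely $\sup_n \|X_n\| < \infty$ and $P$ has compact support.
\end{theorem}

\begin{theorem}[Recursive process]\label{thm-recursive}
    Let $C, \delta > 0$, and assume that $0 < h_n \leq Cn^{-\delta}$ and $\E\|Y_1\| < \infty$. Then, almost surely, $\tilde{P}_n$ converges weakly to a random probability measure $\tilde{P}$ on $\R^d$.
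\end{theorem}

Theorem~\ref{thm-recursive} makes no claim about support, and \citet{hilbert2026} shows by example that $\tilde{P}$ need not be compactly supported. For the usual bandwidth $h_n = Cn^{-1/(d+4)}$, the second part of Theorem~\ref{thm-kde} asks for a moment of order greater than $d + 4$. Appendix~2, which is not used in proving the theorems, shows that order $d+4$ is enough.

\section{Proofs}\label{sec-proof}

\subsection{Notation and a marked index}

Let $\F_n = \sigma(M_k, Y_k : 1 \leq k < n)$ and $\F_\infty = \sigma(\bigcup_n \F_n)$, so that $X_{1:n}$ and $\tilde{X}_{1:n}$ are $\F_n$-measurable. We write $\Law(\,\cdot \mid \F_n)$ for a regular conditional law. We use one standard fact, whose short proof is recalled as Lemma~\ref{lem-conditional} in Appendix~1: if $Z_n \to Z$ almost surely, then $\Law(Z_n \mid \F_n) \to \Law(Z \mid \F_\infty)$ weakly almost surely.

The theorems depend only on the laws of the processes, so we may choose how to generate the $M_n$. We generate them together with a marked index $I_n \in [n]$. Take $Y_0, Y_1, \ldots \sim K$ and $J_n \sim \mathrm{Unif}([n+1])$, $n \geq 1$, all independent. Set $I_1 = 1$ and
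\begin{align}\label{eq-mark}
    (M_n, I_{n+1}) =
    \begin{cases}
        (J_n, I_n) & \text{if } J_n \leq n,\\
        (I_n, n+1) & \text{if } J_n = n+1.
    \end{cases}
\end{align}
Calling $M_n$ the parent of $n+1$, the mark either stays where it is or moves to a newly born child.

The map $(I_n, J_n) \mapsto (M_n, I_{n+1})$ is a bijection of $[n] \times [n+1]$, since it swaps the coordinates on $[n] \times [n]$ and fixes the other pairs. It thus preserves the uniform distribution. As $J_n$ is independent of $(M_1, \ldots, M_{n-1}, I_n)$, induction shows that this vector is uniform on $[1] \times \cdots \times [n]$ for every $n$. Hence $(M_n, Y_n)_{n \geq 1}$ has the law required in \eqref{eq-process}, $I_n$ is uniform on $[n]$, and $I_n$, $Y_0$, $\F_n$ are independent. Formulas \eqref{eq-kernel} and \eqref{eq-recursive} now read
\begin{align}\label{eq-laws}
    P_n = \Law(X_{I_n} + h_n Y_0 \mid \F_n), \qquad
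    \tilde{P}_n = \Law(\tilde{X}_{I_n} + h_{I_n} Y_0 \mid \F_n).
\end{align}

\subsection{Convergence for the KDE process}\label{sec-kde}

By \eqref{eq-process} and \eqref{eq-mark}, $X_{I_{n+1}} - X_{I_n} = \one\{J_n = n+1\}\, h_n Y_n$. Therefore
\begin{align*}
    \E \sum_{n = 1}^\infty \|X_{I_{n+1}} - X_{I_n}\| = \E\|Y_1\| \sum_{n = 1}^\infty \frac{h_n}{n+1} < \infty,
\end{align*}
and $X_{I_n}$ converges almost surely to a random vector $Z$. Since $h_n Y_0 \to 0$, \eqref{eq-laws} and Lemma~\ref{lem-conditional} give $P_n \to P := \Law(Z \mid \F_\infty)$ weakly almost surely. This is the first part of Theorem~\ref{thm-kde}.

\subsection{Convergence for the recursive process}\label{sec-rec}

Here $\tilde{X}_{I_{n+1}} - \tilde{X}_{I_n} = \one\{J_n = n+1\}\, h_{I_n} Y_n$, a product of three independent factors. Therefore
\begin{align*}
    \E \sum_{n = 1}^\infty \|\tilde{X}_{I_{n+1}} - \tilde{X}_{I_n}\|
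    = \E\|Y_1\| \sum_{n = 1}^\infty \sum_{i = 1}^n \frac{h_i}{n(n+1)}
    = \E\|Y_1\| \sum_{i = 1}^\infty \frac{h_i}{i} < \infty,
\end{align*}
and $\tilde{X}_{I_n}$ converges almost surely to a random vector $\tilde{Z}$. The sequence $I_n$ is nondecreasing and $\bP(I_n \leq k) \leq k/n$, so almost surely $I_n \to \infty$ and $h_{I_n} Y_0 \to 0$. By \eqref{eq-laws} and Lemma~\ref{lem-conditional}, $\tilde{P}_n \to \tilde{P} := \Law(\tilde{Z} \mid \F_\infty)$ weakly almost surely. This proves Theorem~\ref{thm-recursive}. \qed

\subsection{Compact support for the KDE process}\label{sec-compact}

Let $D_n$ be the generation of $n$, so that $D_1 = 0$ and $D_{n+1} = D_{M_n} + 1$. Since $\E[2^{D_{n+1}}] = \frac{2}{n}\sum_{i = 1}^n \E[2^{D_i}]$, induction gives the classical identity
\begin{align}\label{eq-depth}
    \E[2^{D_n}] = n.
\end{align}
Choose $\epsilon \in (0, 1)$ with $\delta/c - \epsilon > 1$, and put
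\begin{align*}
    T = \sum_{n = 1}^\infty 2^{\epsilon D_{n+1}} \|h_n Y_n\|^{1/c}.
\end{align*}
By Jensen's inequality $\E[2^{\epsilon D_{n+1}}] \leq (n+1)^\epsilon$, and $D_{n+1}$ is independent of $Y_n$, so
\begin{align*}
    \E[T] \leq C^{1/c}\, \E\|Y_1\|^{1/c} \sum_{n = 1}^\infty (n+1)^{\epsilon} n^{-\delta/c} < \infty.
\end{align*}
Each term of $T$ is at most $T$. Thus, whenever $n+1$ belongs to generation $k$, the increment $X_{n+1} - X_{M_n} = h_n Y_n$ has norm at most $T^c 2^{-c\epsilon k}$. Every $X_n$ is the sum of the increments along its line of descent from $X_1 = 0$, one from each generation $1, \ldots, D_n$. Hence
\begin{align}\label{eq-radius}
    R := \sup_n \|X_n\| \leq T^c \sum_{k = 1}^\infty 2^{-c\epsilon k} < \infty \quad \text{almost surely.}
\end{align}
Finally, $Z = \lim_n X_{I_n}$ satisfies $\|Z\| \leq R$, and $R$ is $\F_\infty$-measurable. So $P = \Law(Z \mid \F_\infty)$ almost surely gives mass one to the compact ball $\{x : \|x\| \leq R\}$. This completes the proof of Theorem~\ref{thm-kde}. \qed

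\section{Discussion}\label{sec-conc}

The proof gives the limit of the KDE rule a direct Bayesian meaning. It is the posterior distribution, given all observations and their genealogy, of the latent vector
\begin{align*}
    Z = \sum_{n = 1}^\infty \one\{J_n = n+1\}\, h_n Y_n.
\end{align*}
In particular, the mean measure $\E[P]$ is the law of this sum of independent terms; compare \citet[Section~4]{hilbertetal2026}.

The arguments also give slightly more than was stated. Sections~\ref{sec-kde} and~\ref{sec-rec} use only that $h_n \to 0$ and $\sum_n h_n/n < \infty$, so they allow bandwidths such as $(\log(n+1))^{-2}$. The bound \eqref{eq-radius} shows that $\E[R^{1/c}] < \infty$, so the radius of the support inherits the moment assumed of the kernel. To start from fixed data $x_1, \ldots, x_m$, as in predictive resampling, take $I_m$ uniform on $[m]$ and $D_1 = \cdots = D_m = 0$. Then \eqref{eq-depth} becomes $\E[2^{D_n}] \leq n$, and the bound in \eqref{eq-radius} gains the term $\max_i \|x_i\|$.

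\appendix

\section*{Appendix 1}

The following lemma is the dominated convergence theorem of \citet[Theorem~2]{blackwell1962}, stated for conditional laws. We include the usual proof. It rests on L\'evy's upward theorem, which says that $\E[V \mid \F_n] \to \E[V \mid \F_\infty]$ almost surely for every integrable $V$.

\begin{lemma}\label{lem-conditional}
Let $\F_n$ be increasing sigma-fields that generate $\F_\infty$. Let $Z_n$ and $Z$ be random vectors in $\R^d$, not necessarily adapted, with $Z_n \to Z$ almost surely. Then $\Law(Z_n \mid \F_n) \to \Law(Z \mid \F_\infty)$ weakly almost surely.
\end{lemma}

\begin{proof}
Let $f$ be bounded and continuous, and let $\Delta_m = \sup_{n \geq m} |f(Z_n) - f(Z)|$. For $n \geq m$, $\E[f(Z_n) \mid \F_n]$ is within $\E[\Delta_m \mid \F_n]$ of $\E[f(Z) \mid \F_n]$. L\'evy's theorem, applied to $f(Z)$ and $\Delta_m$, gives
\begin{align*}
    \limsup_n \big|\E[f(Z_n) \mid \F_n] - \E[f(Z) \mid \F_\infty]\big| \leq \E[\Delta_m \mid \F_\infty].
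\end{align*}
Since $\E[\Delta_m] \to 0$, the left side is almost surely zero. Now let $f$ range over a countable uniformly dense subset of $C_c(\R^d)$. Such a set determines weak convergence to a probability measure.
\end{proof}

\section*{Appendix 2}

For $h_n = Cn^{-\delta}$ with $0 < \delta < 1$ and $d = 1$, \citet[Theorem~2.4]{hilbertetal2026} show that $\sup_n \|X_n\| = \infty$ almost surely if $\E\|Y_1\|^{1/\delta} = \infty$. Their result and Theorem~\ref{thm-kde} leave the boundary case $c = \delta$ undecided. A variant of \eqref{eq-depth} that counts only the long increments settles it, so in that setting the moment of order $1/\delta$ is necessary and sufficient for boundedness.

\begin{proposition}
Theorem~\ref{thm-kde} remains true with $c = \delta$.
\end{proposition}

\begin{proof}
As in Section~\ref{sec-compact}, it suffices to show that $R < \infty$ almost surely. For $t > 0$, let $N_n(t)$ count the increments of norm greater than $t$ on the line of descent of $X_n$, and let $N(t) = \sup_n N_n(t)$. The norms of all the increments on that line add up to $\int_0^\infty N_n(t)\,dt$, so $R \leq \int_0^\infty N(t)\,dt$.

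Fix $t$, write $N_n = N_n(t)$, and let $q_n = \bP(\|h_n Y_n\| > t)$. Then
\begin{align*}
    Q(t) := \sum_{n = 1}^\infty q_n \leq \sum_{n = 1}^\infty \bP\big((C\|Y_1\|/t)^{1/\delta} > n\big) \leq (C/t)^{1/\delta}\, \E\|Y_1\|^{1/\delta}.
\end{align*}
Put $a_n = \E[2^{N_{M_n}}] = \frac{1}{n}\sum_{i = 1}^n \E[2^{N_i}]$. We have $a_1 = 1$, and $a_n \leq n$ by \eqref{eq-depth} because $N_i \leq D_i$. Since $\E[2^{N_{n+1}}] = (1 + q_n) a_n$,
\begin{align*}
    a_{n+1} = a_n + \frac{q_n a_n}{n+1} \leq a_n + q_n,
\end{align*}
and so $a_n \leq 1 + Q(t)$ for all $n$. In passing from $n$ to $n+1$, the maximum $\max_{i \leq n} 2^{N_i}$ grows by at most $2^{N_{n+1}} - 2^{N_{M_n}}$, which has mean $q_n a_n$. Therefore
\begin{align*}
    \E[2^{N(t)}] \leq 1 + \sum_{n = 1}^\infty q_n a_n \leq (1 + Q(t))^2.
\end{align*}
By Jensen's inequality $\E[N(t)] \leq 2\log_2(1 + Q(t))$, which is integrable over $(0, L)$ for every $L < \infty$. So, almost surely, $\int_0^L N(t)\,dt < \infty$ for every integer $L$. Since $Q(1) < \infty$, almost surely only finitely many increments have norm greater than $1$, and hence $N(t) = 0$ for all large $t$. It follows that $R < \infty$ almost surely.
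\end{proof}

\end{document}
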